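# Deterministic Learning of DNF from Pseudorandom Generators and Hitting Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that learning DNFs deterministically, with membership queries under the uniform distribution, reduces in polynomial time to constructing a pseudorandom generator (PRG) for DNFs. If $s$-term DNFs on $n$ variables have an explicit $\epsilon$-PRG of seed length $O(\log(ns/\epsilon))$, then they can be learned to error $\epsilon$ in deterministic time $\mathsf{poly}(n,s,1/\epsilon)$. From such a generator, Oh [Oh20] obtained time $n^{O(\log\log n\log(1/\epsilon))}$ for $s=\mathsf{poly}(n)$, and asked whether Jackson's polynomial-time algorithm can be derandomized.

We also characterize deterministic learning by hitting sets. Learning DNFs is equivalent to constructing hitting sets for CNFs, up to polynomial losses and an extra factor of $(s/\epsilon)^{O(\log\log(s/\epsilon))}$. Learning thresholds of parities, the larger class that Jackson's algorithm handles, is equivalent to constructing hitting sets for that class, with polynomial losses only.

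Our polynomial-time learner is conditional. An unconditional one would imply worst-case $2^{\Omega(n)}$ lower bounds against depth-three circuits for a language in $\mathsf E$. We show that average-case bounds of the same form suffice.

**Keywords:** Deterministic learning; Membership queries; Disjunctive Normal Form; Harmonic Sieve; Hitting sets

# Chapter 1. Introduction

## 1.1 Introduction

A DNF is an OR of terms, and a term is an AND of literals. Whether such formulas can be learned efficiently has been a central question since Valiant introduced the PAC model [Val84]. We consider a learner that may query the unknown formula at any input, and whose error is measured under the uniform distribution.

With random examples alone, polynomial-size DNFs can be learned in quasipolynomial time [Ver90, LMN93]. Membership queries make it possible to find the large Fourier coefficients of the target [GL89, KM93], and Mansour [Man92] used this to reach time $n^{O(\log\log n)}$ at constant error. Jackson's Harmonic Sieve [Jac97] combines the search for coefficients with boosting [Fre95] and runs in polynomial time. Kalai, Samorodnitsky and Teng [KST09] and Feldman [Fel12] showed that the large coefficients alone suffice to reconstruct a DNF. Recently Gheorghiu [Ghe27] obtained a polynomial-time agnostic learner at constant error. All of these DNF learners use randomness.

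Kushilevitz and Mansour [KM93] gave a deterministic learner for functions of small spectral norm. Sitharam and Straney [SS97] studied training sets that serve every target in a class. The work closest to ours is the thesis of Oh [Oh20], which learns polynomial-size DNFs deterministically in time $n^{\tilde O(\log n\log(1/\epsilon))}$. Assuming an optimal PRG for DNFs, the thesis derandomizes Mansour's algorithm, and it closes by asking whether Jackson's can be derandomized too.

A generator that fools all small circuits would do this, and one exists if $\mathsf E$ requires general circuits of exponential size [IW97]. A generator for DNFs, however, fools the target without fooling the learner. The Harmonic Sieve builds a threshold of parities, and generators for DNFs are not known to fool such functions. The hypothesis could therefore fit every pseudorandom example and still be wrong on much of the cube.

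## 1.2 Our Results

Throughout, $0<\epsilon\le1/2$. Our first result is that fooling the target is enough.

**Main Theorem 1.** *Let $G\subseteq\{0,1\}^n$ be a multiset that $\gamma$-fools DNFs with at most $s^2$ terms, where $\gamma=\epsilon^4/(2^{22}n^2s^4)$. Given $G$, a deterministic algorithm learns every $s$-term DNF to error $\epsilon$ in time $\mathsf{poly}(n,s,1/\epsilon,|G|)$. Its queries do not depend on the target.*

An optimal PRG thus gives time $\mathsf{poly}(n,s,1/\epsilon)$. The generator of [DETT10, Tal17] gives, unconditionally, time $n^{O(\log n\log\log n)}$ whenever $s,1/\epsilon\le\mathsf{poly}(n)$.

A hitting set is weaker than a PRG, since it gives no estimate of any probability. We show that it is necessary for learning and nearly sufficient.

**Main Theorem 2.** *There is a constant $c$ with the following property. Let $w=\lceil\log(4s/\epsilon)\rceil$, and let $H$ be a $2^{-cw}$-hitting set for CNFs with at most $s+w$ clauses. Given $H$, a deterministic algorithm learns every $s$-term DNF to error $\epsilon$ in time $\mathsf{poly}(n,|H|)\cdot w^{O(w)}$.*

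*Conversely, the queries that any deterministic learner for $s$-term DNFs makes on the constant function $1$ form a $3\epsilon$-hitting set for CNFs with at most $s$ clauses.*

Let $\mathrm{TOP}_W$ be the class of thresholds of parities of weight at most $W$, defined in Section 2.1. It contains the $s$-term DNFs when $W=3s$. For this class the equivalence has no extra factor.

**Main Theorem 3.** *The class $\mathrm{TOP}_W$ can be learned in deterministic time $\mathsf{poly}(n,W,1/\epsilon)$ if and only if $\epsilon$-hitting sets for $\mathrm{TOP}_W$ can be constructed in deterministic time $\mathsf{poly}(n,W,1/\epsilon)$.*

Finally, we place the derandomization of DNF learning between two lower bounds at the same circuit depth. Here $\mathsf E=\mathsf{DTIME}(2^{O(\ell)})$.

**Main Theorem 4.** *Each statement below implies the next.*

1. *For some $L\in\mathsf E$, some $\delta>0$ and all large $\ell$, every depth-three circuit of size at most $2^{\delta\ell}$ agrees with $L$ on at most a $1/2+2^{-\delta\ell}$ fraction of $\{0,1\}^\ell$.*
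2. *DNFs can be learned in deterministic time $\mathsf{poly}(n,s,1/\epsilon)$.*
3. *Some language in $\mathsf E$ requires depth-three circuits of size $2^{\Omega(\ell)}$.*

To our knowledge, the best depth-three bound for an explicit function is $2^{\Omega(\sqrt{\ell\log\ell})}$ [LZ26]. Statement 3 would also rule out linear-size, logarithmic-depth circuits for $\mathsf E$ [Val77]. An unconditional polynomial-time learner would therefore require a major advance in circuit complexity.

Main Theorem 1 follows from two lemmas. They use the notion of a *$\theta$-sketch* of $f$, a sparse polynomial whose Fourier coefficients are all within $2\theta$ of those of $f$ (Definition 2.1.1).

**Main Lemma 1.** *Let $f:\{0,1\}^n\to\{0,1\}$. Suppose that $G$ fools every restriction of every function $x\mapsto f(x+u)f(x+v)$ with error $\theta^2/(32n^2)$. Then a $\theta$-sketch of $f$ can be computed from $G$ and nonadaptive queries in deterministic time $\mathsf{poly}(n,1/\theta,|G|)$.*

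**Main Lemma 2.** *Given a $\theta$-sketch of a function $f\in\mathrm{TOP}_W$, one can construct a circuit that errs on at most a $6W\sqrt\theta$ fraction of inputs. The construction is deterministic, makes no queries, and takes time polynomial in $n$, $1/\theta$ and the length of the sketch.*

Main Lemma 2 needs no generator, and it replaces boosting. On input $x$, the hypothesis takes a small affine subspace through $x$ and reconstructs $f$ on that whole subspace by linear programming. A uniform $x$ makes the subspace a good sample. The reconstruction depends only on the subspace, so $x$ remains a uniform test point within it.

Using the input as a source of randomness goes back to Goldreich and Wigderson [GW02], and the inequality that identifies $f$ is Feldman's [Fel12]. Cheng and Hoza [CH22] earlier obtained two-sided guarantees from hitting sets, for branching programs.

# Chapter 2. Preliminaries

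## 2.1 Fourier transform

We identify $\{0,1\}^n$ with $\mathbb F_2^n$. Logarithms are to base two, numerical inputs are rational, and an unmarked expectation is uniform. We write
$$\chi_\alpha(x)=(-1)^{\alpha\cdot x},\qquad \hat f(\alpha)=\mathbb E[f\chi_\alpha],\qquad L_1(f)=\sum_\alpha|\hat f(\alpha)|.$$
The norm $L_1$ is submultiplicative, and it is at most $1$ on terms.

A function $f:\{0,1\}^n\to\{0,1\}$ belongs to $\mathrm{TOP}_W$ if there is a real function $Q$ with $L_1(Q)\le W$ and $(2f-1)Q\ge1$ everywhere. We take $W$ to be a positive integer. A DNF with terms $T_1,\dots,T_s$ lies in $\mathrm{TOP}_{3s}$, as $Q=2\sum_iT_i-1$ shows.

**Definition 2.1.1.** *For $0<\theta\le1$, a $\theta$-sketch of $f$ is a function $P$, given by a list of at most $4/\theta^2$ rational Fourier coefficients, such that $L_1(P)\le4/\theta$ and*
$$|\hat f(\alpha)-\hat P(\alpha)|\le\min\{2\theta,|\hat f(\alpha)|\}\quad\text{for all }\alpha.$$

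We use two published results.

**Theorem 2.1.2** (hypercontractivity [O'D14, Theorem 9.21]). *If $F$ has degree at most $k$ and $r\ge2$ is even, then $\mathbb E[F^r]\le(r^k\,\mathbb E[F^2])^{r/2}$.*

**Theorem 2.1.3** ([LWZ21]). *There is a constant $C$ such that every width-$w$ DNF agrees, outside an $\eta$ fraction of inputs, with the OR of at most $(2+\frac1w\log\frac1\eta)^{Cw}$ of its own terms.*

## 2.2 Learning model, generators and hitting sets

A learner receives $n$, the size parameter, $\epsilon$, and membership queries to $f$. It must output a circuit $h$ with $\Pr[h\ne f]\le\epsilon$, for every $f$ in the class.

A multiset $G$ *$\gamma$-fools* $F$ if $|\mathbb E_GF-\mathbb EF|\le\gamma$. A PRG of seed length $r$ is *explicit* if its $2^r$ outputs can be listed in time $\mathsf{poly}(n,2^r)$. A set $H$ is a *$\delta$-hitting set* for a class if every member $F$ with $\mathbb EF\ge\delta$ accepts a point of $H$. A restriction of $F$ fixes some variables, and we still regard it as a function on $\{0,1\}^n$.

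**Lemma 2.2.1.** *Suppose a deterministic algorithm learns a class $\mathcal C$ to error $\epsilon$, and $\mathcal C$ contains the constant function $c$. The queries it makes on $c$ form a $3\epsilon$-hitting set for $\{f\oplus c:f\in\mathcal C\}$.*

*Proof.* If $f$ equals $c$ on all these queries, the learner outputs the same hypothesis on both targets. Hence $\Pr[f\ne c]\le2\epsilon$. □

For multisets $H$ and $B$, let $H+B$ be the multiset of all $|H||B|$ sums.

**Lemma 2.2.2.** *Let $H$ be a $\delta$-hitting set for a class closed under shifts $x\mapsto x+b$. If $F$ is in the class and $\mathbb E_{H+B}F<1/|H|$, then $\mathbb EF<\delta$.*

*Proof.* For some $b\in B$, the function $F(x+b)$ accepts no point of $H$. □

## 2.3 Biased distribution

We use the powering construction of [AGHP92]. Let $q$ be a power of two and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. For $a,c\in\mathbb F_q$, put
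$$b(a,c)=\big(\mathrm{Tr}(c),\mathrm{Tr}(ca),\dots,\mathrm{Tr}(ca^{n-1})\big).$$
Let $B_q$ be the multiset of these $q^2$ vectors. With $p_\alpha(X)=\sum_i\alpha_iX^{i-1}$, we have
$$\chi_\alpha(b(a,c))=(-1)^{\mathrm{Tr}(c\,p_\alpha(a))}.$$
For $\alpha\ne0$ it follows that
$$0\le\mathbb E_{B_q}\chi_\alpha=\Pr_a[p_\alpha(a)=0]\le\lambda:=n/q.$$
Consequently, for every $H$, the multiset $H+B_q$ fools every real function $F$ with error $\lambda L_1(F)$.

For fixed $a$, the map $c\mapsto b(a,c)$ is $\mathbb F_2$-linear. Call its image $V_a$. Choosing $a$ uniformly and then a uniform element of the subspace $V_a$ gives a sample from $B_q$.

# Chapter 3. Deterministic approximation of the Fourier coefficients

## 3.1 Finding the large coefficients of a sample

The first step works for arbitrary labels. It is Sudan's list decoder [Sud97] applied to a concatenated code, as in [GS00].

**Lemma 3.1.1.** *Let $0<\theta\le1$, $q\ge2^7n/\theta^4$ and $D=H+B_q$, for any multiset $H$. Given rational labels $\phi:D\to[-1,1]$, one can list all $\alpha$ with $|\mathbb E_D[\phi\chi_\alpha]|\ge\theta$ in deterministic time polynomial in $q$ and the input length.*

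*Proof.* If $\alpha$ qualifies, then for some $y\in H$ its correlation with $\phi$ on $y+B_q$ is at least $\theta$ in absolute value. We treat each $y$ separately. Define
$$\phi_a(u)=\mathbb E_c\big[\phi(y+b(a,c))(-1)^{\mathrm{Tr}(cu)}\big],\qquad \Gamma=\{(a,u):|\phi_a(u)|\ge\theta/2\}.$$
Parseval's identity gives $|\Gamma|\le4q/\theta^2$. The correlation on $y+B_q$ is $\pm\mathbb E_a\phi_a(p_\alpha(a))$. So $(a,p_\alpha(a))\in\Gamma$ for at least $\theta q/2$ values of $a$.

Solve a linear system to find a nonzero $R(X,Y)$ over $\mathbb F_q$ that vanishes on $\Gamma$ and satisfies
$$\deg_XR\le\theta q/4,\qquad \deg_YR\le\lceil16/\theta^3\rceil.$$
It exists because there are more than $4q/\theta^2$ coefficients. The degree of $R(X,p_\alpha(X))$ is less than $\theta q/4+17n/\theta^3\le\theta q/2$, so this polynomial is zero. Thus $Y-p_\alpha(X)$ divides $R$.

Bivariate polynomials in characteristic two can be factored in deterministic polynomial time [Len85]. We collect the candidates from all $y$ and test each one on $D$. □

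## 3.2 Estimation from a pseudorandom generator

A generator for DNFs need not fool a DNF multiplied by a long parity. Adding a biased set repairs this. The proof passes from a pseudorandom point to a uniform one, a coordinate at a time. At each step the long parity disappears on squaring.

**Lemma 3.2.1.** *Let $f:\{0,1\}^n\to\{0,1\}$, and suppose $G$ $\gamma$-fools every restriction of every function $f(x+u)f(x+v)$. Then for every $\alpha$,*
$$\big|\mathbb E_{G+B_q}[f\chi_\alpha]-\hat f(\alpha)\big|\le2n\sqrt{\lambda^2+\gamma}.$$

*Proof.* Put $\psi(z)=\mathbb E_{b\in B_q}[(f\chi_\alpha)(z+b)]$. Its uniform mean is $\hat f(\alpha)$, and its mean on $G$ is our estimate. Averaging over $B_q$ shrinks each nonconstant Fourier coefficient by a factor of at most $\lambda$. So $\psi$ has variance at most $\lambda^2$, and
$$\Delta_i(z):=(\psi(z)-\psi(z+e_i))^2\quad\text{satisfies}\quad\mathbb E\Delta_i\le4\lambda^2.$$

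Write $\psi=\chi_\alpha\varphi$, where $\varphi(z)=\mathbb E_b[\chi_\alpha(b)f(z+b)]$. Then
$$\Delta_i(z)=\big(\varphi(z)-\chi_\alpha(e_i)\varphi(z+e_i)\big)^2.$$
This is a linear combination of functions $f(z+u)f(z+v)$, and the absolute values of its coefficients sum to at most $4$. Hence $G$ fools every restriction of $\Delta_i$ with error $4\gamma$.

Draw $y$ from $G$ and $x$ uniformly, and let $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. Conditioning on $x$ gives
$$\mathbb E\Delta_i(z^i)\le4\lambda^2+4\gamma.$$
Since $z^{i-1}$ is either $z^i$ or $z^i+e_i$, Cauchy–Schwarz gives
$$|\mathbb E\psi(z^i)-\mathbb E\psi(z^{i-1})|\le2\sqrt{\lambda^2+\gamma}.$$
Sum over $i=1,\dots,n$. □

*Proof of Main Lemma 1.* Let $q$ be the least power of two with $q\ge2^7n^2/\theta^4$, and query $f$ on $D=G+B_q$. Both $\lambda^2$ and $\gamma$ are at most $\theta^2/(32n^2)$. By Lemma 3.2.1, every estimate $e(\alpha)=\mathbb E_D[f\chi_\alpha]$ is within $\theta/2$ of $\hat f(\alpha)$.

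Use Lemma 3.1.1 to compute
$$P=\sum_{\alpha:\,|e(\alpha)|\ge\theta}e(\alpha)\chi_\alpha.$$
An omitted $\alpha$ has $|\hat f(\alpha)|<3\theta/2$. A retained $\alpha$ has $|e(\alpha)-\hat f(\alpha)|\le\theta/2\le|\hat f(\alpha)|$, and hence $|e(\alpha)|\le2|\hat f(\alpha)|$.

By Parseval, the squares of the retained estimates sum to at most $4$. So there are at most $4/\theta^2$ of them, and $L_1(P)\le4/\theta$. Thus $P$ is a $\theta$-sketch. □

**Remark 3.2.2.** Oh [Oh20, Chapter 7] also asks for a deterministic Goldreich–Levin algorithm for sandwiched functions. Suppose $f_l\le f\le f_u$, where $\mathbb E[f_u-f_l]\le\delta$ and $L_1(f_l),L_1(f_u)\le L$. Comparing $f$ with $f_u$, as in Oh's appendix, gives
$$|\mathbb E_{B_q}[f\chi_\alpha]-\hat f(\alpha)|\le2\delta+3L\lambda.$$
If $\delta\le\theta/8$, the proof above with $D=B_q$ and a sufficiently large $q$ produces a $\theta$-sketch in time $\mathsf{poly}(n,L,1/\theta)$.

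# Chapter 4. Deterministic learning of DNF

## 4.1 Learning from a pseudorandom generator

For an affine subspace $K\subseteq\mathbb F_2^n$ and a function $\phi$ on $K$, define the norm
$$\|\phi\|_K=\max_\alpha\big|\mathbb E_{z\in K}[\phi(z)\chi_\alpha(z)]\big|.$$
Up to sign, only $|K|$ distinct characters occur on $K$, and Gaussian elimination lists them.

The next lemma is Feldman's inequality [Fel12], applied on a subspace.

**Lemma 4.1.1.** *If $f\in\mathrm{TOP}_W$ and $g:K\to[0,1]$, then $\mathbb E_K|f-g|\le W\|f-g\|_K$.*

*Proof.* Let $Q$ witness that $f\in\mathrm{TOP}_W$. Then $|f-g|\le Q\cdot(f-g)$ at every point of $K$. Average over $K$ and expand $Q$ in characters. □

We next show that the error of a sketch stays small in this norm on most subspaces from an explicit family. All $2^n$ characters must be controlled at once, so we use the box norm in place of a union bound, as in [Gow01].

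**Lemma 4.1.2.** *Let $P$ be a $\theta$-sketch of $f:\{0,1\}^n\to\{0,1\}$, and suppose $\lambda=n/q\le\theta^6/1250$. For uniform $x\in\mathbb F_2^n$ and uniform $a,a'\in\mathbb F_q$,*
$$\mathbb E\,\|f-P\|_{x+V_a+V_{a'}}\le\tfrac32\sqrt\theta.$$

*Proof.* Put $\phi=f-P$ and $M=5/\theta$. The definition of a sketch gives
$$|\phi|\le M,\qquad\sum_\beta\hat\phi(\beta)^2\le1,\qquad\sum_\beta\hat\phi(\beta)^4\le4\theta^2.$$

Fix $x,a,a'$. Let $u,u'$ be uniform in $V_a$, and let $v,v'$ be uniform in $V_{a'}$. Two applications of Cauchy–Schwarz give, for every $\alpha$,
$$\big|\mathbb E[\phi(x+u+v)\chi_\alpha(u)\chi_\alpha(v)]\big|^4\le\mathbb E\big[\phi(x+u+v)\phi(x+u'+v)\phi(x+u+v')\phi(x+u'+v')\big].$$
The right side does not involve $\alpha$, so it bounds $\|\phi\|^4_{x+V_a+V_{a'}}$.

Now average over $x,a,a'$ and change variables, using that $V_a$ and $V_{a'}$ are subspaces. With $\phi_u(x)=\phi(x)\phi(x+u)$, we obtain
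$$\mathbb E\,\|\phi\|^4_{x+V_a+V_{a'}}\le\mathbb E_{x,u,v}[\phi_u(x)\phi_u(x+v)],$$
where $u$ and $v$ are now independent samples from $B_q$.

For fixed $u$, the expectation on the right equals
$$\sum_\beta\widehat{\phi_u}(\beta)^2\,\mathbb E_{B_q}\chi_\beta\le\widehat{\phi_u}(0)^2+\lambda M^4.$$
Moreover $\widehat{\phi_u}(0)=\sum_\beta\hat\phi(\beta)^2\chi_\beta(u)$, so
$$\mathbb E_u\widehat{\phi_u}(0)^2\le\sum_\beta\hat\phi(\beta)^4+\lambda\Big(\sum_\beta\hat\phi(\beta)^2\Big)^2\le4\theta^2+\lambda.$$
The fourth moment of the norm is therefore at most $4\theta^2+2\lambda M^4\le5\theta^2$. The lemma follows from Jensen's inequality and $5^{1/4}<3/2$. □

*Proof of Main Lemma 2.* Let $q$ be the least power of two with $q\ge1250n/\theta^6$. For each coset $K$ of $V_a+V_{a'}$, define
$$g_K\in\operatorname*{argmin}_{g:K\to[0,1]}\|g-P\|_K.$$
This is a linear program with $O(q^2)$ variables and constraints. We list the points of $K$ in lexicographic order, list the constraints in an order determined by $K$, and run a fixed deterministic polynomial-time solver. The solution $g_K$ then depends only on $P$ and the set $K$. It does not depend on which point of $K$ we started from.

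Put $g_{a,a'}(x)=g_{x+V_a+V_{a'}}(x)$. The hypothesis is
$$h(x)=1\quad\Longleftrightarrow\quad\mathbb E_{a,a'}\,g_{a,a'}(x)\ge1/2.$$
Evaluating $h$ means solving $q^2$ linear programs, so a circuit for $h$ can be constructed in polynomial time.

The restriction of $f$ to $K$ is feasible for the program. Therefore
$$\|f-g_K\|_K\le\|f-P\|_K+\|g_K-P\|_K\le2\|f-P\|_K.$$
By Lemma 4.1.1, $\mathbb E_K|f-g_K|\le2W\|f-P\|_K$. For fixed $a,a'$, the cosets partition the cube into equal parts. Averaging over them and applying Lemma 4.1.2 gives
$$\mathbb E_{x,a,a'}|f(x)-g_{a,a'}(x)|\le3W\sqrt\theta.$$
If $h(x)\ne f(x)$, then $\mathbb E_{a,a'}|f(x)-g_{a,a'}(x)|\ge1/2$. Markov's inequality bounds the error by $6W\sqrt\theta$. □

*Proof of Main Theorem 1.* Set $W=3s$ and $\theta=(\epsilon/18s)^2$. Every restriction of $f(x+u)f(x+v)$ is a DNF with at most $s^2$ terms. Since $32\cdot18^4<2^{22}$, we have $\gamma\le\theta^2/(32n^2)$.

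Main Lemma 1 therefore gives a $\theta$-sketch from queries on the fixed multiset $G+B_q$. Main Lemma 2 converts it into a circuit with error at most $6W\sqrt\theta=\epsilon$. □

## 4.2 Learning from a hitting set

With only a hitting set, the Fourier coefficients of our sample may be far from those of $f$. We use them only to propose terms, and let the hitting property decide which terms are safe.

*Proof of Main Theorem 2.* The converse is Lemma 2.2.1. For the algorithm, put
$$g=1-f,\qquad t=\log|H|,\qquad\theta=(2w)^{-w}/|H|.$$
Let $q$ be the least power of two with $q\ge2^7n/\theta^4$, and query $f$ on $D=H+B_q$. For a term $R$, define
$$\nu_R(\alpha)=\mathbb E_D[gR\chi_\alpha],\qquad\mu_R=\nu_R(0).$$

We grow a tree of terms of width at most $w$, starting from the empty term. If $\mu_R<1/|H|$, we *accept* $R$ and give it no children. Otherwise, call a vector $\alpha$ of Hamming weight $k\in[1,w]$ *heavy* if
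$$|\nu_R(\alpha)|\ge\mu_R(2w)^{-k}.$$
This threshold is at least $\theta$, so Lemma 3.1.1 finds every heavy vector. Consider each heavy $\alpha$ whose support avoids the variables of $R$ and whose weight is at most $w-|R|$. For each such $\alpha$, we create $2^k$ children of $R$, one for each way of fixing its support. The hypothesis $h$ is the OR of all accepted terms.

**Every short term is covered.** Let $T$ be a term of $f$ of width at most $w$. Suppose $R$ is a node that is not accepted and that $T=R\wedge T'$, with $T'$ on the remaining variables of $T$. Since $gT=0$, expanding $T'$ in characters gives
$$\sum_{\alpha\ne0}|\nu_R(\alpha)|\ge\mu_R>0,$$
where $\alpha$ ranges over vectors supported on the variables of $T'$.

At most $w^k$ of these vectors have weight $k$. If none were heavy, the sum would be less than $\mu_R\sum_{k\ge1}2^{-k}=\mu_R$. So some child of $R$ again consists of literals of $T$. Widths increase along this path, so it ends at an accepted term implied by $T$. Only the longer terms can be missed, and
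$$\Pr[f=1,\ h=0]\le s2^{-w}\le\epsilon/4.$$

**Few negative points are accepted.** For an accepted $R$, the function $gR$ is a CNF with at most $s+w$ clauses. Lemma 2.2.2 gives $\mathbb E[gR]<2^{-cw}$.

There may be too many accepted terms for a union bound. However, $w\ge\log(4/\epsilon)$, so by Theorem 2.1.3 some $3^{Cw}$ or fewer of them cover $h$ up to measure $\epsilon/4$. Taking $c=2C+1$, we obtain
$$\Pr[f=0,\ h=1]\le\epsilon/4+3^{Cw}2^{-cw}\le\epsilon/4+2^{-w}\le\epsilon/2.$$

**The tree is small.** Fix a node $R$ that is not accepted, and suppose it has $m\ge1$ heavy vectors of weight $k$. Put
$$F=\frac1m\sum_\alpha\operatorname{sign}(\nu_R(\alpha))\chi_\alpha,$$
summing over these vectors. Then $L_1(F)=1$, $\mathbb E[F^2]=1/m$, and $\mathbb E_D[gRF]\ge\mu_R(2w)^{-k}$.

Let $r$ be the least even integer with $r\ge(t+1)/(k\log(2w))$. Then
$$2\le r\le t+3,\qquad2^{t+1}\le(2w)^{kr}\le2^{t+1}(2w)^{2k}.$$
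Apply Jensen's inequality to $D$ conditioned on $gR=1$, and then use the bias of $D$ and Theorem 2.1.2:
$$\mu_R(2w)^{-kr}\le\mathbb E_D[F^r]\le(r^k/m)^{r/2}+\lambda.$$
Since $\mu_R\ge2^{-t}$, the left side is at least $\theta^2/2\ge2\lambda$. Hence
$$(r^k/m)^{r/2}\ge2^{-t-1}(2w)^{-kr}\ge(2w)^{-2kr},$$
which gives $m\le(r(2w)^4)^k$.

So a node has at most $\Lambda^k$ children that add $k$ literals, where $\Lambda=2(t+3)(2w)^4$. There are $2^w$ sequences of positive integers with sum at most $w$. The tree therefore has at most $(2\Lambda)^w$ nodes. As $(t+3)^w\le w^we^{t+3}$, this is at most $w^{O(w)}|H|^2$. Each node takes time $\mathsf{poly}(q,|H|)$, which gives the stated bound. □

**Corollary 4.2.1.** *Put $N=4ns/\epsilon$. Let $\tau$ be nondecreasing, with $\tau(N)\ge\log\log N$ and $\tau(N^2)=O(\tau(N))$. Then $s$-term DNFs can be learned in deterministic time $N^{O(\tau(N))}$ if and only if $\epsilon$-hitting sets for $s$-clause CNFs can be constructed in deterministic time $N^{O(\tau(N))}$.*

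*Proof.* Both directions of Main Theorem 2 change $N$ only polynomially, and $w^{O(w)}\le N^{O(\log\log N)}$. □

# Chapter 5. Deterministic learning of thresholds of parities

Here the disagreement between the target and a boosted hypothesis is itself a threshold of parities, so a hitting set can detect it. We follow Jackson's use of boosting [Jac97]. Discarding a few points keeps the weights bounded, as Lemma 3.1.1 requires.

*Proof of Main Theorem 3.* A learner gives hitting sets by Lemma 2.2.1 with $c=0$.

For the other direction, let $T$ be the least odd integer with $T\ge8W^2(n+2)$. Construct an $\epsilon$-hitting set $H$ for $\mathrm{TOP}_{WT}$ and remove repetitions, so that $|H|\le2^n$. Put
$$\tau=\frac1{4(T+1)|H|},\qquad\theta=\tau/W.$$
Let $q$ be the least power of two with $q\ge2^7n/\theta^4$, and query $f$ on $D=H+B_q$. Write $\sigma=2f-1$, and let $Q$ witness that $f\in\mathrm{TOP}_W$.

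We maintain weights $M$ on $D$, initially all $1$, and write $m$ for their current mean. Repeat the following $T$ times.

1. While some point has weight greater than $m/\tau$, discard it by setting its weight to zero.
2. Find $\xi=\pm\chi_\alpha$ with $\mathbb E_D[M\sigma\xi]\ge m/W$.
3. Multiply $M$ pointwise by $1-\sigma\xi/(2W)$.

The function in step 2 exists because $\mathbb E_D[M\sigma Q]\ge m$. Lemma 3.1.1 finds it, since $\tau M\sigma/m$ takes values in $[-1,1]$. Let $F$ be the sum of the $T$ chosen functions, and let $h(x)=1$ exactly when $F(x)>0$.

Step 3 multiplies $m$ by at most $1-1/(2W^2)$. Each discard multiplies it by at most $1-1/(\tau|D|)$. Every undiscarded point has weight at least $2^{-T}$. So whenever $d\le|D|/2$ points have been discarded,
$$2^{-T-1}\le m\le e^{-d/(\tau|D|)},$$
and hence $d\le|D|/(4|H|)$. Points are discarded one at a time and $|D|\ge4$, so this bound holds throughout. In particular, $m$ stays positive.

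An undiscarded point on which $h$ errs has final weight at least
$$(1-1/(4W^2))^{T/2}\ge e^{-T/(4W^2)}.$$
The final mean is at most $e^{-T/(2W^2)}$. Such points therefore form at most an $e^{-T/(4W^2)}\le1/(4|H|)$ fraction of $D$. In total, $\mathbb E_D[f\oplus h]\le1/(2|H|)$.

Since $T$ is odd, $|F|\ge1$ everywhere, and $-QF$ witnesses that $f\oplus h\in\mathrm{TOP}_{WT}$. This class is closed under shifts, so Lemma 2.2.2 gives $\Pr[f\ne h]<\epsilon$. All weights have polynomial bit length, and the algorithm runs in polynomial time. □

# Chapter 6. Deterministic learning and depth-three circuits

We measure circuit size by counting gates and input literals. The first implication of Main Theorem 4 combines Main Theorem 1 with the generator of Nisan and Wigderson [NW94]. The second is a diagonalization of the kind used in [KKO13].

*Proof of Main Theorem 4.* **Statement 1 implies statement 2.** By Main Theorem 1, it suffices to $\gamma$-fool $s$-term DNFs with a multiset computable in time $\mathsf{poly}(n,s,1/\gamma)$.

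Assume $\delta<1$ and put $\beta=\delta/3$. Choose a sufficiently large $\ell=O(\log(2ns/\gamma))$ with $2^{\beta\ell}\ge4ns/\gamma$. The greedy construction of [NW94] gives, in time $2^{O(\ell)}$, sets $S_1,\dots,S_n$ of size $\ell$ in a universe of size $O(\ell)$, with pairwise intersections of size at most $\beta\ell$. The generator maps a seed $y$ to
$$\big(L(y|_{S_1}),\dots,L(y|_{S_n})\big).$$
All its outputs can be listed in time $2^{O(\ell)}$.

Suppose it fails to $\gamma$-fool an $s$-term DNF. The hybrid argument gives an index $i$ and a predictor for $L(y|_{S_i})$ with advantage at least $\gamma/n>2^{-\delta\ell}$. The predictor is that DNF or its negation, with each variable replaced by a function of at most $\beta\ell$ bits of $y|_{S_i}$.

Write each substituted literal as a CNF and merge the adjacent AND gates. The predictor becomes a depth-three circuit of size at most
$$2n2^{\beta\ell}+s+2\ell+1\le2^{\delta\ell},$$
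contradicting statement 1.

**Statement 2 implies statement 3.** Suppose the learner runs in time $(ns/\epsilon)^c$. Given $\ell$, put $S=2^{\lfloor\ell/(4c)\rfloor}$. Run the learner on the constant function $1$ with $n=\ell$, $s=S$ and $\epsilon=1/(8S)$. For large $\ell$, its query set $H_\ell$ has at most $2^{\ell-1}$ points.

Let $L$ consist of the strings $x\notin H_{|x|}$. Then $L\in\mathsf E$, and $L$ has density at least $1/2$ at every large length. An OR–AND–OR circuit of size at most $S$ for $L$ would contain a CNF with at most $S$ clauses and density at least $1/(2S)>3\epsilon$. This CNF would miss $H_\ell$, contradicting Lemma 2.2.1.

Finally, the function $(b,x)\mapsto b\oplus L(x)$ has both $L$ and its complement as restrictions. It therefore requires size $2^{\Omega(\ell)}$ for both types of depth-three circuit. □

# Chapter 7. Conclusions

An optimal PRG for DNFs is enough to match Jackson's polynomial running time deterministically, even though such a generator is not known to fool Jackson's hypotheses. Hitting sets characterize deterministic learning up to polynomial losses for thresholds of parities. For DNFs they do so at the running times covered by Corollary 4.2.1, from $N^{O(\log\log N)}$ upward.

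Two questions remain. First, we have not shown that hitting sets for CNFs give polynomial-time learning of DNFs. Removing the factor $w^{O(w)}$ from Main Theorem 2 would complete that equivalence.

Second, the lower bound in Main Theorem 4 uses inverse-polynomial error, so it does not stand in the way of an unconditional polynomial-time learner at constant error. Our reduction does not provide one, because it needs a generator with inverse-polynomial error even when $\epsilon$ is constant.
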